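# Searching among Simple Arms: An Index Procedure and Its Third-Order Optimality

Claude

*Autonomous unpublished manuscript*

One of $k$ arms is good, and each arm has one of two known distributions according to whether it is the good one. The good arm is to be identified at a cost $c$ per observation. We give an explicit procedure whose Bayes risk is within $o(c)$ of the minimum as $kc\to0$. A single ladder constant for each arm determines both its index and its stopping boundary. The arms come from a fixed finite family with nonarithmetic, square integrable log likelihood ratios. The result is proved in two cases: for many arms of different kinds, when the prior is diffuse and near ties between indices are rare (as for the uniform prior); and for any number of identical symmetric arms, when the prior stays away from the point masses. In both cases the least expected sample size for a given small error probability is found to within $o(1)$.

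## 1. Introduction

In a sequential design problem the statistician chooses both the next experiment and the time to stop. Since Chernoff [3], the usual goal has been a procedure whose Bayes risk is asymptotic to the minimum as the sampling cost $c$ tends to zero. Much more is known when there is no choice of experiment. Lorden [15] gave explicit tests whose risk exceeds the minimum by $o(c)$, a vanishing fraction of the cost of one observation. His boundaries involve a constant $L$ built from ladder variables. Keener [13] found a discounted version $L(\beta)$ of this constant in a bandit problem. Call an arm *simple* if it has one of two known distributions. Its Gittins index [8] is then an increasing function of $L(\beta)$ times the odds that it is good.

This paper shows that the two uses of $L$ fit together and give Lorden's accuracy in a design problem. To find the one good arm among $k$ simple arms, play the arm for which $L_j$ times its posterior probability is largest, and stop when the odds against some arm $j$ fall to $c/L_j$. In the two cases described in Theorem 1, no procedure improves on this by more than $o(1)$ observations, although the total number can be of order $k+\log(1/c)$.

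Cohen and Zhao [4] and Huang, Cohen, and Zhao [9] solve this search problem to first order for fixed $k$, which leaves an excess of $o(\log(1/c))$ observations. Second-order theory for a fixed parameter space is due to Keener [11] and Lalley and Lorden [14]. Castañón [1] treats symmetric arms with a fixed sample size. For identical Wiener arms the problem goes back to Zigangirov [19]. Following the leader can then fail to be optimal (Ernst, Rogers, and Zhou [5]), but a recent preprint [20] proves it optimal for the uniform prior and solves the case of three arms. Exact results are also known for infinitely many independent, identical arms [2, 10]. We know of no published $o(c)$ result for the present discrete-time problem with more than two arms.

The model is as follows. Fix a finite family $\mathscr E$ of pairs $(P,Q)$ of mutually absolutely continuous distributions. For each pair, assume that $Z=\log(dQ/dP)$ is nonarithmetic and square integrable under both $P$ and $Q$. Let $S_n$ be a sum of $n$ independent copies of $Z$, and define
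$$I=E_QZ,\qquad J=-E_PZ,\qquad L=\exp\Big(-\sum_{n\ge1}\frac{P(S_n>0)+Q(S_n\le0)}{n}\Big).$$
The pair is *symmetric* if the law of $Z$ under $P$ is the law of $-Z$ under $Q$. Two normal distributions with a common variance form a symmetric pair.

There are $k\ge2$ arms. Arm $j$ has a pair $(P_j,Q_j)\in\mathscr E$, and the arms are labelled so that $I_1\ge\dots\ge I_k$. The good arm $\theta$ has prior probabilities $\pi_j>0$. Given $\theta$, the observations are independent, and those from arm $j$ have law $Q_j$ if $j=\theta$ and $P_j$ otherwise. An *allocation rule* chooses the arm $A(n+1)$ using the first $n$ observations and, if desired, independent randomization. A *procedure* adds a stopping time $T$ and a decision $\hat\theta$. Its Bayes risk, divided by $c$, is
$$r=ET+c^{-1}\Pr(\hat\theta\ne\theta).$$
Let $r^*$ be the infimum of $r$ over all procedures.

Write $\pi_j(n)$ for the posterior probabilities. The *index rule* plays the least $j$ maximizing $L_j\pi_j(n)$. The *index procedure* follows this rule until
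$$\frac{1-\pi_j(n)}{\pi_j(n)}\le\frac c{L_j}$$
for some $j$, and then selects that $j$. Its value of $r$ will be denoted $r^\circ$.

Let $S_j(m)$ be the log likelihood ratio of the first $m$ observations on arm $j$, and put
$$\lambda=L_\theta\pi_\theta\exp\min_{m\ge0}S_\theta(m).$$
Let $(\lambda',\theta')$ be an independent copy of $(\lambda,\theta)$. We consider sequences of problems in which $k$, $c$, the prior, and the pairs assigned to the arms may all vary. Unspecified limits are taken along the sequence. Say that *near ties are rare* if
$$\lim_{\epsilon\downarrow0}\ \limsup\ \Pr\big(\lambda'<\lambda\le(1+\epsilon)\lambda',\ I_{\theta'}>I_\theta\big)=0.\tag{1}$$
This holds trivially if all the $I_j$ are equal. It also holds for uniform priors, since the law of $\lambda/\lambda'$ is then a mixture of finitely many fixed laws.

**THEOREM 1.** *Suppose that $kc\to0$ and that either*

(a) *$\max_j\pi_j\to0$ and near ties are rare, or*

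(b) *all arms have the same symmetric pair and $\limsup\max_j\pi_j<1$.*

*Then $r^\circ-r^*\to0$.*

Some hypothesis of this kind is needed. For a fixed number of identical arms with $J>(k-1)I$, it is better even to first order to sample the rivals of the leading arm [4].

Section 2 solves two undiscounted bandit problems exactly. Section 3 reduces the design problem to a bandit problem with a logarithmic terminal cost, and Section 4 treats that problem for diffuse priors. Section 5 completes the proof and gives formulas for $r^*$ and the least expected sample size. The letter $K$ denotes constants depending only on $\mathscr E$.

## 2. Allocation Problems for Simple Arms

Let $N_j(n)$ be the number of plays of arm $j$ in the first $n$ stages, and set
$$x_j(n)=\pi_j\exp S_j(N_j(n)).$$
The posterior $\pi(n)$ is proportional to $x(n)$, and we call $L_jx_j(n)$ the *index* of arm $j$. Write $\Pr_i,E_i$ for probability and expectation given $\theta=i$, and $\Pr_0,E_0$ when every arm is bad. On the first $n$ observations, $\pi_i\,d\Pr_i=x_i(n)\,d\Pr_0$. Let $B(n)$ count the plays of bad arms in the first $n$ stages, and let $B=B(\infty)$.

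For a single pair, let $\tau_-=\inf\{n\ge1:S_n\le0\}$ and $\tau_+=\inf\{n\ge1:S_n>0\}$. Standard ladder identities [7, Chap. XII; 18, Chap. VIII] give
$$\nu:=E_P\tau_-=\frac1{P(\tau_+=\infty)},\qquad a:=Q(\tau_-=\infty)=\frac1{E_Q\tau_+},\qquad L=\frac a\nu .$$
Define operators $\mathscr P_j,\mathscr D_j,\mathscr A_j$ on functions of $x\in(0,\infty)^k$. They multiply $x_j$ by $e^Z$, $\exp S_{\tau_-}$, and $\exp S_{\tau_+}$, respectively, and take the expectation under $P_j$. The last expectation is restricted to $\{\tau_+<\infty\}$. These operators commute. A change of measure gives
$$\mathscr D_j1=1,\qquad \mathscr D_jx_j=(1-a_j)x_j,\qquad \mathscr A_j1=1-1/\nu_j,\qquad \mathscr A_jx_j=x_j,\tag{2}$$
and the Wiener–Hopf factorization is
$$1-\mathscr P_j=(1-\mathscr A_j)(1-\mathscr D_j).\tag{3}$$
If $f$ is homogeneous of degree one and $A(n+1)=j$, the conditional mean of $f(\pi(n+1))$ is $\mathscr P_jf(\pi(n))$.

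Define
$$R_{ij}=\nu_i\nu_j\sum_{m,n\ge0}\mathscr D_i^m\mathscr D_j^n\min(L_ix_i,L_jx_j),\qquad R=\sum_{i<j}R_{ij}.\tag{4}$$
For $0<p<1$, convexity gives $\mathscr D_ix_i^p\le(1-pa_i)x_i^p$. Since $\min(u,w)\le u^pw^{1-p}$, it follows that
$$R_{ij}\le Kp^{-1}x_i^px_j^{1-p},\qquad 0<p\le\tfrac12 .$$
Taking $p=1/2$ gives $R_{ij}\le K(x_i+x_j)$. For a probability vector $\pi$, taking $p=1/(2-\log\pi_j)$ gives $R_{ij}(\pi)\le K\pi_j(1-\log\pi_j)$. Fix $i$ and put $\epsilon=1-\pi_i$. Using the second bound for pairs containing $i$ and the first for the others, we obtain
$$R(\pi)\le K\epsilon\,(k+\log(1/\epsilon)).\tag{5}$$

The optimality assertion in the next lemma is a close relative of results of Feldman [6], Rodman [17], and Keener [12, 13]. We also need its bound on the cost of departing from the index rule.

**LEMMA 1.** *The index rule has $EB=R(\pi)$. For every rule with $EB<\infty$,*
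$$\Delta:=EB-R(\pi)\ \ge\ E\sum_{n\ge0}\sum_i\big(L_i\pi_i(n)-L_{A(n+1)}\pi_{A(n+1)}(n)\big)^+.\tag{6}$$

*Proof.* Let $d_{ij}=x_i-(1-\mathscr P_j)R_{ij}$. By (2),
$$x_i=\nu_i\nu_j\sum_{m\ge0}\mathscr D_i^m(1-\mathscr A_j)L_ix_i.$$
Hence (3) and (4) give
$$d_{ij}=\nu_i\nu_j\sum_{m\ge0}\mathscr D_i^m(1-\mathscr A_j)(L_ix_i-L_jx_j)^+.$$
The operator $\mathscr A_j$ increases $x_j$ and has mass $1-1/\nu_j$, so
$$(1-\mathscr A_j)(L_ix_i-L_jx_j)^+\ge(L_ix_i-L_jx_j)^+/\nu_j.$$
Thus $d_{ij}\ge(L_ix_i-L_jx_j)^+$. Also $d_{ij}=0$ when $L_jx_j\ge L_ix_i$, because $\mathscr D_i$ never increases $x_i$. Summing the one-step changes,
$$EB(n)+ER(\pi(n))=R(\pi)+E\sum_{m<n}\ \sum_{i\ne A(m+1)}d_{i,A(m+1)}(\pi(m)).$$
The last sum vanishes for the index rule, which therefore has $EB<\infty$. Whenever $EB<\infty$, the good arm is eventually the only one played, so $\pi_\theta(n)\to1$. Then $ER(\pi(n))\to0$ by (5), and both assertions follow. ∎

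The next lemma shows that, for identical arms, the index rule remains exactly optimal when credit is given for evidence against the bad arms.

**LEMMA 2.** *Suppose all arms have the same pair and $J\le I$. For every prior, the index rule minimizes*
$$E\Big[B+I^{-1}\log\sum_{j\ne\theta}x_j(\infty)\Big]\tag{7}$$
*among rules with $EB<\infty$.*

*Proof.* For $y>0$ and $w\ge0$ let
$$h(y,w)=1+I^{-1}E_P\log\frac{ye^Z+w}{y+w}.$$
The function $p\mapsto E_P\log(1-p+pe^Z)$ is concave and nonpositive on $[0,1]$. It equals $0$ at $p=0$ and $-J$ at $p=1$, so it is nonincreasing. Hence $0\le h\le1$, and $h$ is nonincreasing in $y$. Put
$$\kappa(y,w)=E_P\sum_{n=0}^{\tau_--1}h(ye^{S_n},w)=\nu+I^{-1}E_P\log\frac{y\exp S_{\tau_-}+w}{y+w}.$$
Then $0\le\kappa\le\nu$, and $\kappa(y,w)/y$ is nonincreasing in $y$. With $w_{ij}=\sum_{l\ne i,j}x_l$, let
$$f_j=\sum_{i\ne j}x_ih(x_j,w_{ij}),\qquad b_j=\sum_{i\ne j}x_i\kappa(x_j,w_{ij}).$$
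By (2) and (3), $(1-\mathscr A_j)b_j=f_j$. Apart from a constant not depending on the rule, (7) equals $E\sum_nf_{A(n+1)}(\pi(n))$.

Let $\ell(x)$ be the least $j$ maximizing $x_j$. Consider the Markov chain $x^0=x,x^1,\dots$ which moves from $x^m$ by the kernel $\mathscr D_{\ell(x^m)}$, and define
$$W(x)=E\sum_{m\ge0}b_{\ell(x^m)}(x^m),\qquad \phi_j=b_j-(1-\mathscr D_j)W.$$
When $j=\ell(x)$, (4) gives $(1-\mathscr D_j)R=\nu\sum_{i\ne j}x_i\ge b_j$. Hence $0\le W\le R$. Also $W$ is homogeneous of degree one, and $\phi_{\ell(x)}(x)=0$.

For $i\ne j$,
$$\begin{aligned}(1-\mathscr D_i)\phi_j-(1-\mathscr D_j)\phi_i&=(1-\mathscr D_i)b_j-(1-\mathscr D_j)b_i\\&=a\,[x_i\kappa(x_j,w_{ij})-x_j\kappa(x_i,w_{ij})].\end{aligned}\tag{8}$$
To see the last equality, note that for $l\ne i,j$ the $l$th term of $b_j$ is
$$x_l\Big[\nu-I^{-1}(1-\mathscr D_j)\log\sum_{q\ne l}x_q\Big].$$
Applying $1-\mathscr D_i$ gives an expression symmetric in $i$ and $j$, so these terms cancel.

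If $\ell(x)=i$, then $\phi_i$ vanishes at $x$ and wherever $x_j$ is lowered. Thus (8) becomes
$$\phi_j=\mathscr D_i\phi_j+ax_ix_j\Big[\frac{\kappa(x_j,w_{ij})}{x_j}-\frac{\kappa(x_i,w_{ij})}{x_i}\Big].$$
Iterate this until $\ell(x^m)=j$. That happens almost surely, and $\phi_j$ is bounded along the chain because no coordinate increases. We obtain
$$\frac{\phi_j(x)}{x_j}=aE\sum_{m\ge0}y_m\Big[\frac{\kappa(x_j,w_m)}{x_j}-\frac{\kappa(y_m,w_m)}{y_m}\Big]^+.\tag{9}$$
Here $y_m$ is the largest coordinate, and $w_m$ the sum of the others, at step $m$ of the chain with arm $j$ deleted. The positive part selects the required terms, since $y_m\ge x_j$ before $j$ takes the lead and $y_m\le x_j$ afterwards.

The chain in (9) does not depend on $x_j$. Hence $\phi_j/x_j$ is nonincreasing in $x_j$, and $\mathscr A_j\phi_j\le\phi_j$ by (2). Therefore
$$f_j-(1-\mathscr P_j)W=(1-\mathscr A_j)\phi_j\ge0,$$
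with equality when $j=\ell(x)$. Since $EW(\pi(n))\le ER(\pi(n))\to0$, summation gives $E\sum_nf_{A(n+1)}(\pi(n))\ge W(\pi)$, with equality for the index rule. ∎

## 3. Stopping Problems and a Reduction

For a single pair and $u>0$ let
$$v(u)=\inf_\tau\{E_Q\tau+uP(\tau<\infty)\}=\inf_\tau E_Q[\tau+ue^{-S_\tau}],$$
where $\tau\ge0$ ranges over stopping times. This function is concave and nondecreasing, and
$$v(u)=\min\{u,\ 1+E_Qv(ue^{-Z})\}.\tag{10}$$
Lemma 1 of Lorden [15], restated in [13], says that $v(u)<u$ if and only if $uL>1$. So it is optimal to stop when $ue^{-S_n}\le1/L$. For this stopping time, $E_Qe^{-S_\tau}$ is a supergradient of $v$ at $u$ and is at most $1/(uL)$. Hence
$$|v(ue^t)-v(u)|\le|t|/L.\tag{11}$$

For $u>1/L$, let $\xi$ be the excess of the walk over $\log(uL)$ at stopping. Wald's identity gives
$$v(u)=\frac{\log(uL)+E_Q\xi}{I}+\frac{E_Qe^{-\xi}}{L}.$$
By renewal theory [18, Chap. VIII], $E_Q\xi$ is bounded, and as $u\to\infty$,
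$$E_Q\xi\to\chi:=\frac{E_QS_{\tau_+}^2}{2E_QS_{\tau_+}},\qquad E_Qe^{-\xi}\to\frac{1-E_Q\exp(-S_{\tau_+})}{E_QS_{\tau_+}}=\frac LI .$$
Thus, with
$$\bar v(u)=\frac{\log(uL)+\chi+1}{I},\qquad \psi=v-\bar v,$$
we have
$$\lim_{u\to\infty}\psi(u)=0,\qquad -K\le\psi(u)\le K(1+\log^+(1/u)).\tag{12}$$

Let $u_i(n)=(1-\pi_i(n))/\pi_i(n)$ be the odds against arm $i$. We need an overshoot bound that is uniform over all allocation rules.

**LEMMA 3.** *There is a nonincreasing integrable function $H$ on $[1,\infty)$, depending only on $\mathscr E$, with the following property. If $u_i(0)>\eta>0$ and $\sigma_i=\inf\{n:u_i(n)\le\eta\}$, then for every rule and every $t\ge1$,*
$$\Pr\nolimits_i(\sigma_i<\infty,\ u_i(\sigma_i)<\eta e^{-t})\le H(t).$$
*The same bound holds for a positive multiple of $e^{S_n}$ under $P$ in place of $u_i(n)$.*

*Proof.* Under $\Pr_i$, $u_i$ is a martingale. A play of arm $i$ multiplies it by $e^{-Z}$. A play of $j\ne i$ multiplies it by $1-p+pe^Z$, where $p=x_j/\sum_{l\ne i}x_l$. Call a play *active* if it is of arm $i$ or has $p\ge1/2$. Other plays reduce $u_i$ by a factor of at most two and cannot cause the event in question.

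For an integer $m\ge0$, the process $u_i/(u_i+\eta e^m)$ is a supermartingale in $[0,1]$. By strict concavity and compactness, an active play from $u_i\in(\eta e^m,\eta e^{m+1}]$ lowers its conditional mean by at least $1/K$. So the expected number of such plays is at most $K$. One of them can end below $\eta e^{-t}$ only if $|Z|>m+t$. We may therefore take
$$H(t)=K\sum_{m\ge0}\ \max_{(P,Q)\in\mathscr E}(P+Q)(|Z|>m+t),$$
which is integrable by the moment assumption. The last assertion is the case $p=1$. ∎

Write $x^{(i)}$ for $x$ with its $i$th coordinate deleted. For $y\in(0,\infty)^{k-1}$ and $1\le M<k$, put
$$F_M(y)=\Big(\sum y_{j_1}\cdots y_{j_M}\Big)^{1/M},$$
where the sum is over ordered $M$-tuples of distinct subscripts. These functions interpolate between the sum and a multiple of the geometric mean. (A geometric mean is used for Wiener arms in [20].) They are increasing and homogeneous of degree one, and
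$$F_1(y)-M\max_jy_j\le F_M(y)\le F_1(y).\tag{13}$$
Since $F_M^M$ is affine in each coordinate, $\log F_M$ has Lipschitz constant $1/M$ in each $\log y_j$. For a rule with $EB<\infty$, define
$$V_M=E\Big[B+\bar v_\theta\Big(\frac{F_M(x^{(\theta)}(\infty))}{c\pi_\theta}\Big)\Big].$$
Let $V_1^\circ$ be the value of $V_1$ for the index rule. Fix an integer $M_0\ge2\max_{\mathscr E}E_P|Z|/\min_{\mathscr E}L$.

**LEMMA 4.** *Suppose $kc\to0$ and $\limsup\max_j\pi_j<1$. Then*
$$r^\circ\le V_1^\circ+o(1).$$
*If $M=M_0<k$, or if $M=1$ and all arms have the same symmetric pair, then also*
$$r^*\ge\inf V_M-o(1),$$
*where the infimum is over rules with $EB<\infty$.*

*Proof.* Define $\sigma_i$ using $\eta=(c/k)^{1/2}$. Then
$$\eta/c\to\infty,\qquad \eta(k+\log(1/\eta))\to0,\tag{14}$$
and eventually $u_i(0)>\eta$ for all $i$.

Let $\tau$ be a stopping time with finite mean, possibly depending on $\theta$. Wald's identity gives $E_i\log(x_i(\tau)/\pi_i)=I_iE_iN_i(\tau)$. Each later play of a bad arm changes $\log F_M$ by at most $|Z|$. Hence
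$$\Big|E\Big[\tau+\bar v_\theta\Big(\frac{F_M(x^{(\theta)}(\tau))}{c\,x_\theta(\tau)}\Big)\Big]-V_M\Big|\le KE[B-B(\tau)].\tag{15}$$

*Upper bound.* Run the index rule forever, and let $T_i=\inf\{n:u_i(n)\le c/L_i\}$. Eventually $\sigma_i\le T_i$. These times have finite mean under $\Pr_i$, because $E_iB<\infty$ and $x_j\le\pi_j$ for all $j\ne i$ whenever arm $i$ is played. The index procedure stops at $T=\min_iT_i$, and its error probability is $\sum_i\pi_iE_i[u_i(T);\hat\theta=i]$. So
$$r^\circ\le E[T_\theta+u_\theta(T_\theta)/c].$$
Lemma 1, applied to the posterior at $\sigma_i$, together with (5) and (14), gives uniformly in $i$
$$E_i[B-B(\sigma_i)]\le E_i\frac{R(\pi(\sigma_i))}{\pi_i(\sigma_i)}=o(1).$$
Under $\Pr_i$ and before $T_i$, the process $n+v_i(u_i(n)/c)$ has zero drift on plays of arm $i$. By concavity it has drift at most one on other plays. At $T_i$ we have $v_i(u_i/c)=u_i/c$. It follows that
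$$r^\circ\le E[\sigma_\theta+v_\theta(u_\theta(\sigma_\theta)/c)]+o(1).$$
By (12), (14), and Lemma 3, replacing $v_\theta$ by $\bar v_\theta$ changes this by $o(1)$. Now apply (15) with $M=1$ and $\tau=\sigma_\theta$.

*Lower bound.* Take any procedure with $ET<\infty$. The error terms below are uniform over procedures. Let $c'\ge c$, with $c'/c\to1$, be chosen later, and put
$$G=F_1^{1/M}F_M^{1-1/M},\qquad Y_i(n)=\frac{G(x^{(i)}(n))}{c'x_i(n)}\le\frac{u_i(n)}{c'}.$$

We claim that $n+v_i(Y_i(n))$ is a $\Pr_i$-submartingale. For plays of arm $i$ this follows from (10). If $M=M_0$, a play of another arm changes $\log Y_i$ by at most $2|Z|/M$, so by (11) it lowers the mean of $v_i(Y_i)$ by at most one. In the symmetric case with $M=1$, concavity and (10) give
$$E_Pv(Y(1-p+pe^Z))\ge(1-p)v(Y)+pE_Qv(Ye^{-Z})\ge v(Y)-1.$$
This proves the claim. By (11), the increments have bounded conditional absolute mean. Optional stopping with $\tau=T\wedge\min_i\sigma_i$ gives
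$$E[T+v_\theta(Y_\theta(T))]\ge E[\tau+v_\theta(Y_\theta(\tau))].\tag{16}$$

At time $\tau$, write $u=u_i/c'$ and $t=\log(F_1/F_M)(x^{(i)})\ge0$. Then
$$v_i(Y_i)-\bar v_i\Big(\frac{F_M(x^{(i)})}{c'x_i}\Big)=\psi_i\big(ue^{-(1-1/M)t}\big)+\frac t{MI_i}.$$
By (12), this is bounded below, and its infimum over $t\ge0$ tends to zero as $u\to\infty$. By Lemma 3, $u_\theta(\tau)/c'\to\infty$ in probability.

Now apply (15) to the rule that follows the procedure until $\tau$ and the index rule afterwards. For this rule $E[B-B(\tau)]=ER(\pi(\tau))$. Also $R(\pi(\tau))\le R(\pi(T))+o(1)$, by (5) and (14). Thus (16) yields
$$ET+E\Big[\sum_i\pi_i(T)v_i(u_i(T)/c')+KR(\pi(T))\Big]\ge\inf V_M-o(1).\tag{17}$$

Let $\epsilon=1-\max_i\pi_i(T)$. The term of the sum in (17) belonging to a most probable arm is at most $\epsilon/c'$. For the other terms use $v_i(u)\le K(1+\log^+u)$. Together with (5) and the inequality $\epsilon\log(c/\epsilon)\le c$, this bounds the bracket in (17) by
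$$\epsilon/c'+K_1\epsilon(k+\log(1/c))+K_1c,$$
where $K_1$ depends only on $\mathscr E$. Choose $1/c'=1/c-K_1(k+\log(1/c))$. Then $c'/c\to1$, and the bracket is at most $\epsilon/c+o(1)$. Since $E\epsilon\le\Pr(\hat\theta\ne\theta)$, the lower bound follows. ∎

## 4. Diffuse Priors

Write $(y,j)\prec(y',j')$ if $y<y'$, or if $y=y'$ and $j>j'$. This is the order in which the index rule ranks arms. Using an independent uniform variable $\xi$ on $(0,1)$, define the randomized rank
$$U=\Pr\big((\lambda',\theta')\prec(\lambda,\theta)\mid\lambda,\theta\big)+\xi\Pr\big((\lambda',\theta')=(\lambda,\theta)\mid\lambda,\theta\big).$$
Then $U$ is uniform on $(0,1)$. It does not depend on the allocation rule.

**LEMMA 5.** *Suppose $\delta=\max_j\pi_j\to0$. For the index rule,*
$$\limsup E\frac{\log F_1(x^{(\theta)}(\infty))-\log U}{I_\theta}\le0.\tag{18}$$
*If also near ties are rare and $M=M_0$, then for any sequence of rules with $EB<\infty$,*
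$$\liminf\Big\{\Delta+E\frac{\log F_M(x^{(\theta)}(\infty))-\log U}{I_\theta}\Big\}\ge0.\tag{19}$$

*Proof.* Let $\mathscr G$ be generated by $\theta$ and the entire sequence of observations on arm $\theta$.

Under the index rule, a bad arm $j$ is played until $(L_jx_j,j)\prec(\lambda,\theta)$ for the first time, and never again. Given $\mathscr G$, the values $x_j(\infty)$, $j\ne\theta$, are therefore independent and lie in $(0,\pi_j]$. By a change of measure their conditional means are
$$\Pr\big(\theta'=j,\ (\lambda',\theta')\prec(\lambda,\theta)\mid\lambda,\theta\big).$$
Their sum is at most one, has conditional mean within $\delta$ of $U$, and has conditional variance at most $\delta$. So it differs from $U$ by $o_p(1)$. Truncating the logarithms from below gives (18).

For (19), let $\Lambda$ be the distribution function of $\lambda$. For $j\ne\theta$, let $p_j(y)$ be the first term of the sequence $\pi_je^{S_j(m)}$, $m\ge0$, that is at most $y/L_j$. Under $P_j$ its mean is $\Pr(\theta=j,\lambda\le y)$. As above, for any positive $\mathscr G$-measurable $y$,
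$$\sum_{j\ne\theta}p_j(y)=\Lambda(y)+o_p(1),\qquad \Lambda(y)\le\sum_{j=1}^k\min(\pi_j,y/L_j).\tag{20}$$

Call $(n,i)$ an *$\epsilon$-inversion* if, with $j=A(n+1)$,
$$L_ix_i(n)\ge(1+\epsilon)L_jx_j(n)\quad\text{and}\quad\theta\in\{i,j\}.$$
Let $D_\epsilon$ be the number of these. The displayed inequality implies $\pi_i(n)+\pi_j(n)\le K_\epsilon(L_i\pi_i(n)-L_j\pi_j(n))$, where $K_\epsilon$ depends only on $\epsilon$ and $\mathscr E$. So (6) gives
$$ED_\epsilon\le K_\epsilon\Delta.\tag{21}$$

Finally, put
$$z_j(n)=\min_{m\le n}x_j(m),\qquad s(n)=\sum_jz_j(n),\qquad X=\log F_M(z^{(\theta)}(\infty))\le0.$$
Since $z_j\le x_j$, it suffices to prove (19) with $X$ in place of $\log F_M(x^{(\theta)}(\infty))$.

*Step 1. Uniform integrability.* Let $y_j=\min(\pi_j,\lambda/L_j)$ for $j\ne\theta$. Because $\lambda\le K\delta$, we have $y_j\ge\pi_j\lambda/(K\delta)$. For small $\delta$, therefore, $\lambda$ and every $y_j$ are at most $K\delta F_1(y)$. Then (13) and (20) give
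$$F_M(y)\ge F_1(y)/2\ge\Lambda(\lambda)/4\ge U/4.$$
The function $\log F_M$ is convex in the logarithms of its arguments, so
$$X\ge\log F_M(y)-\sum_{j\ne\theta}q_j\log\frac{y_j}{z_j(\infty)},\qquad q_j=y_j\frac{\partial\log F_M(y)}{\partial y_j}.$$
The weights $q_j$ are nonnegative, are $\mathscr G$-measurable, and sum to one. They satisfy $q_j\le y_jF_1(y)^{M-1}/F_M(y)^M\le K\delta$. Write
$$\log\frac{y_j}{z_j(\infty)}=\log\frac{y_j}{p_j(\lambda/2)}+\log\frac{p_j(\lambda/2)}{z_j(\infty)}.$$

The first term is at most $\log2$ plus an overshoot whose conditional tail is bounded by $H$, by Lemma 3. By Jensen's inequality, the $q$-weighted averages of these overshoots are uniformly integrable.

For the second term, divide the observations on arm $j$ into blocks at its weak descending ladder epochs. The term is at most the total descent of the blocks that the rule begins at an index of $\lambda/2$ or less. Whether a block is begun does not depend on its increments, and each such beginning is a $1$-inversion. The weighted sum of these descents thus has mean at most $K\delta ED_1\le K\delta\Delta$.

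We have shown that $-X\le X_1+X_2$, where $X_1,X_2\ge0$, the variables $X_1$ are uniformly integrable, and $EX_2\le K\delta\Delta$. In particular, $\Delta+E[X/I_\theta]\ge\Delta/2-K$ eventually. So (19) is immediate along subsequences with $\Delta\to\infty$, and we may assume that $\Delta$ is bounded. Then the variables $X$ are uniformly integrable. By (21), $\delta D_\epsilon\to0$ in probability for each $\epsilon>0$.

*Step 2. The mass left when the good arm leaves its minimum.* Let $n_*$ be the last $n$ with $x_\theta(n)=z_\theta(n)$, and put $s=s(n_*)$. At stage $n_*+1$ the good arm is played from the index $\lambda$. We establish three facts about $s$.

First,
$$\Pr(s\le t)\le t.\tag{22}$$
Indeed, let $n_t=\inf\{n:s(n)\le t\}$, so that $s\le t$ means $n_t\le n_*$. Under $\Pr_i$, $1/x_i$ is a positive martingale. Hence the conditional probability at time $n_t$ that $n_*\ge n_t$ is at most $z_i(n_t)/x_i(n_t)$. It follows that
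$$\Pr(s\le t)\le\sum_i\pi_iE_i\Big[\frac{z_i(n_t)}{x_i(n_t)};n_t<\infty\Big]=E_0[s(n_t);n_t<\infty]\le t.$$

Second, for each $\epsilon>0$,
$$\Lambda\big(\lambda/(1+\epsilon)\big)-o_p(1)\le s\le\Lambda\big((1+\epsilon)\lambda\big)+o_p(1).\tag{23}$$
At most $D_\epsilon$ bad arms are ever played at an index of $\lambda/(1+\epsilon)$ or less, and the other bad arms have $z_j(n_*)\ge p_j(\lambda/(1+\epsilon))$. Likewise, at most $D_\epsilon$ bad arms have an index above $(1+\epsilon)\lambda$ at time $n_*$, and the others have $z_j(n_*)\le p_j((1+\epsilon)\lambda)$. Each exceptional arm, and the good arm, affects the sums by at most $\delta$. So (23) follows from (20).

Third,
$$e^X\ge s-o_p(1).\tag{24}$$
After its last visit to its minimum, the walk $S_\theta$ stays a positive distance above that minimum. So, with a probability tending to one as $\epsilon\downarrow0$, uniformly along the sequence, the index of the good arm stays above $(1+\epsilon)^2\lambda$ after time $n_*$. On this event, any bad arm played after $n_*$ either had an index above $(1+\epsilon)\lambda$ at $n_*$ or creates an $\epsilon$-inversion when it is next played. Hence $s(\infty)\ge s-2\delta D_\epsilon$ on this event, and (24) follows from (13).

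*Step 3. Comparison with $U$.* Fix one of the information numbers $\iota$ occurring in $\mathscr E$. Let
$$C=\{I_\theta\le\iota\},\qquad g(t)=\Pr(C,\ U\le t).$$
Fix $t\in(0,1)$ and $\gamma>0$, and let $y=\inf\{y':\Lambda(y')\ge t\}$. Consider the events
$$C_1=C\cap\{U>t,\ \lambda<(1+\epsilon)y\},\qquad C_2=C^c\cap\{U\le t,\ \lambda\ge y/(1+\epsilon)\}.$$
Suppose $(\lambda,\theta,U)$ satisfies $C_1$ and an independent copy satisfies $C_2$. Then $I_{\theta'}>I_\theta$, so $\theta'<\theta$. Since $U'<U$, this forces $\lambda'<\lambda$. Also $\lambda\le(1+\epsilon)^2\lambda'$. By (1), we can therefore fix $\epsilon$ so that eventually $\Pr(C_1)\Pr(C_2)\le\gamma^2$. One of the two probabilities is then at most $\gamma$.

If $\Pr(C_1)\le\gamma$, the lower bound in (23) gives
$$\Pr(C,\ s\le t-\gamma)\le\Pr(C,\ \lambda<(1+\epsilon)y)+o(1)\le g(t)+\gamma+o(1).$$
If $\Pr(C_2)\le\gamma$, the upper bound in (23) gives
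$$\Pr(C^c,\ s\le t+\gamma)\ge\Pr(C^c,\ \lambda<y/(1+\epsilon))-o(1)\ge t-g(t)-\gamma-o(1).$$
By (22), this implies $\Pr(C,\ s\le t+\gamma)\le g(t)+2\gamma+o(1)$.

In either case $\Pr(C,\ s\le t-\gamma)\le g(t)+2\gamma+o(1)$. The function $g$ has Lipschitz constant one, and $\gamma$ is arbitrary. Using (24), we conclude that for every $t\in(0,1)$,
$$\limsup\,[\Pr(C,\ e^X\le t)-\Pr(C,\ U\le t)]\le0.$$
Integrate with respect to $dt/t$, using Fatou's lemma away from zero and Step 1 near zero. This gives
$$\liminf E[X-\log U;\ I_\theta\le\iota]\ge0.$$
Since $1/I_\theta$ is a fixed positive linear combination of the finitely many indicators of $\{I_\theta\le\iota\}$, (19) follows. ∎

## 5. The Minimal Risk

*Proof of Theorem 1.* In case (b), symmetry gives $I=J$, so $\inf V_1=V_1^\circ$ by Lemma 2. In case (a), $k\to\infty$, and Lemmas 1 and 5 give
$$\inf V_{M_0}\ge R(\pi)+E\bar v_\theta\big(U/(c\pi_\theta)\big)-o(1)\ge V_1^\circ-o(1).$$
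In both cases Lemma 4 now yields
$$V_1^\circ-o(1)\le r^*\le r^\circ\le V_1^\circ+o(1).\qquad∎$$

The same inequalities express the minimal risk through ladder variables. Let $s^\circ=\sum_{j\ne\theta}x_j(\infty)$ under the index rule. It is the sum of the first passage values described at the start of the proof of Lemma 5.

**THEOREM 2.** *Under the hypotheses of Theorem 1,*
$$r^*=R(\pi)+E\Big[\frac1{I_\theta}\Big(\log\frac{L_\theta s^\circ}{c\pi_\theta}+\chi_\theta+1\Big)\Big]+o(1),\tag{25}$$
*where $R$ is given by (4). In case (a), $s^\circ$ may be replaced by $U$.*

Let $n^*(\alpha)$ be the infimum of $ET$ over procedures with $\Pr(\hat\theta\ne\theta)\le\alpha$. Put $q=\sum_j\pi_j/I_j$, and write $r^*(c)$ to show the dependence on $c$.

**COROLLARY 1.** *Suppose $k\alpha\to0$ and (a) or (b) holds. Then*
$$n^*(\alpha)=r^*(\alpha/q)-q+o(1).$$

*Proof.* Put $c=\alpha/q$. Any procedure with error probability at most $\alpha$ has $ET\ge r^*(c)-q$.

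For the reverse inequality, let $T_c$ and $\alpha_c$ be the sample size and error probability of the index procedure for cost $c$. By (25), $r^*(tc)=r^*(c)-q\log t+o(1)$ for fixed $t>0$. Hence
$$ET_c+\frac{\alpha_c}{tc}\ge r^*(tc)=ET_c+\frac{\alpha_c}{c}-q\log t+o(1).$$
Letting $t\to1$ from each side shows that $\alpha_c/c=q+o(1)$. Apply this with $c$ replaced by $(1-\gamma)c$, for fixed small $\gamma>0$. The resulting procedure eventually has error probability at most $\alpha$, and its expected sample size is $r^*(c)-q-q\log(1-\gamma)+o(1)$. Let $\gamma\downarrow0$. ∎

The formulas simplify when the arms are identical. Condition (1) is then automatic, and $E\log U=-1$. If $\max_j\pi_j\to0$ and $k\alpha\to0$, then
$$n^*(\alpha)=R(\pi)+\frac1I\Big(\sum_j\pi_j\log\frac1{\pi_j}+\log\frac L{\alpha I}+\chi-1\Big)+o(1).$$
For the uniform prior, with $k\to\infty$ and $k\alpha\to0$, this becomes
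$$n^*(\alpha)=(k-1)\rho+\frac1I\Big(\log\frac{kL}{\alpha I}+\chi-1\Big)+o(1),\qquad \rho=\tfrac12R_{12}(1,1).\tag{26}$$
Labelling the arms at random makes the error probability and expected sample size the same for every value of $\theta$. So (26) is also the minimax expected sample size when each of the $k$ error probabilities must be at most $\alpha$.

If the common pair is symmetric, then $\mathscr P_1=\mathscr P_2$ on functions of two variables that are homogeneous of degree one. Lemma 1 with two arms then gives $\rho=\frac12\sum_{n\ge0}E_P\min(1,e^{S_n})$. For $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$,
$$I=\frac{\mu^2}2,\qquad \rho=\sum_{n\ge0}\Phi\Big(-\frac{\mu\sqrt n}2\Big),\qquad L=\exp\Big(-2\sum_{n\ge1}\frac1n\Phi\Big(-\frac{\mu\sqrt n}2\Big)\Big),$$
where $\Phi$ is the standard normal distribution function.

Finally, consider the classical search model, in which a bad arm never signals and the good arm $j$ signals with probability $p_j$ on each play. This pair lies outside our assumptions, but the series defining $L$ gives $L_j=p_j$. The index rule is then Blackwell's rule of looking where $p_j\pi_j(n)$ is largest [16]. When false signals are possible, $L_j$ takes the place of the detection probability.

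## References

1. D. A. Castañón, Optimal search strategies in dynamic hypothesis testing, *IEEE Trans. Systems Man Cybernet.* **25** (1995), 1130–1138.
2. K. Chandrasekaran and R. Karp, Finding a most biased coin with fewest flips, *in* "Conference on Learning Theory," 2014; arXiv:1202.3639.
3. H. Chernoff, Sequential design of experiments, *Ann. Math. Statist.* **30** (1959), 755–770.
4. K. Cohen and Q. Zhao, Active hypothesis testing for anomaly detection, *IEEE Trans. Inform. Theory* **61** (2015), 1432–1450.
5. P. A. Ernst, L. C. G. Rogers, and Q. Zhou, When is it best to follow the leader?, *Stochastic Process. Appl.* **130** (2020), 3394–3407.
6. D. Feldman, Contributions to the "two-armed bandit" problem, *Ann. Math. Statist.* **33** (1962), 847–856.
7. W. Feller, "An Introduction to Probability Theory and Its Applications," Vol. II, 2nd ed., Wiley, New York, 1971.
8. J. C. Gittins, Bandit processes and dynamic allocation indices, *J. R. Statist. Soc. Ser. B* **41** (1979), 148–164.
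9. B. Huang, K. Cohen, and Q. Zhao, Active anomaly detection in heterogeneous processes, *IEEE Trans. Inform. Theory* **65** (2019), 2284–2301.
10. M. N. Katehakis, S. M. Ross, and T. Zhao, Finding a population having the better distribution: Theory and sequential search, arXiv:2612.41060.
11. R. Keener, Second order efficiency in the sequential design of experiments, *Ann. Statist.* **12** (1984), 510–532.
12. R. Keener, Further contributions to the "two-armed bandit" problem, *Ann. Statist.* **13** (1985), 418–422.
13. R. Keener, Multi-armed bandits with simple arms, *Adv. in Appl. Math.* **7** (1986), 199–204.
14. S. P. Lalley and G. Lorden, A control problem arising in the sequential design of experiments, *Ann. Probab.* **14** (1986), 136–172.
15. G. Lorden, Nearly optimal sequential tests for finitely many parameter values, *Ann. Statist.* **5** (1977), 1–21.
16. D. Matula, A periodic optimal search, *Amer. Math. Monthly* **71** (1964), 15–21.
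17. L. Rodman, On the many-armed bandit problem, *Ann. Probab.* **6** (1978), 491–498.
18. D. Siegmund, "Sequential Analysis: Tests and Confidence Intervals," Springer, New York, 1985.
19. K. Sh. Zigangirov, On a problem in optimal scanning, *Theory Probab. Appl.* **11** (1966), 294–298.
20. Yes, follow the leader! On optimal Gaussian scanning, preprint, arXiv:2612.45534.
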